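# Subquadratic Computation of Betweenness Centrality to High Precision in Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of computing betweenness centrality in planar networks, where two nodes may be joined by exponentially many shortest paths. We consider directed planar graphs with $N$ nodes and polynomially bounded positive integer edge lengths. We give a randomized sequential algorithm that computes the betweenness of every node and edge in time $O(N^{1.99})$, within additive error $2^{-p}$, for any $p=o(\log^2N/\log\log N)$. The error can thus be made smaller than every inverse polynomial without changing the exponent, and for unit lengths it is also a relative error. The algorithm rests on a structure theorem for planar acyclic networks with $m$ terminals on the outer face. Whatever the size and the weights of the network, its normalized vectors of path counts to the terminals fall into polynomially many groups in $m$, each of polylogarithmic numerical rank.

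**Index Terms.** Complex networks, betweenness centrality, planar graphs, randomized algorithms, low-rank approximation.

## I. Introduction

The betweenness centrality of a node [1] adds up, over all pairs of other nodes, the fraction of their shortest paths that pass through it. It is used to locate bottlenecks in social, communication and transport networks. The standard method is Brandes' algorithm [2], which performs one shortest path search per node and takes quadratic time on a sparse graph. Path counts may have $\Theta(N)$ bits, so this bound refers to floating-point arithmetic with $O(\log N)$ correct bits. For general sparse graphs, a running time $O(N^{2-c})$ with $c>0$ would refute the Strong Exponential Time Hypothesis [3].

Trees are much easier. You, Tempo and Qiu [4] compute betweenness on an oriented tree by multiplying the numbers of upstream and downstream nodes; see also [5]. Their derivation requires that two nodes be joined by at most one path. In algebraic terms, the matrix of path counts across an edge of a tree has rank one, so a sum over pairs factors into two sums over nodes.

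We ask how much of this factorization survives in a planar network. There are two obstacles. A planar region with $r$ nodes may have $\sqrt r$ boundary nodes, so the matrix of path counts into it may have rank $\sqrt r$. Moreover, betweenness involves the *reciprocals* of the entries. Approximating the reciprocal by a polynomial of degree $q$ produces about $r^{q/2}$ terms, and already for $q=2$ this is as costly as visiting the $r$ nodes one by one.

Earlier accelerations of Brandes' algorithm exploit closeness to a tree [6], use partitions without a subquadratic worst-case guarantee [7], or sample at a cost polynomial in the inverse error [8]. The diameter and the sum of distances of a planar graph can be computed in subquadratic time [9], [10], but these quantities do not depend on how ties between shortest paths are broken. To our knowledge, no $O(N^{2-c})$ algorithm was known for betweenness at floating-point accuracy, even on unweighted undirected planar graphs.

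The paper makes three contributions.

1. We prove that path counts to the outer face of a planar acyclic network have *piecewise* polylogarithmic numerical rank (Theorem 2). This takes the place of the rank-one property of trees.
2. We show how to sum the shares of shortest paths across a planar cut without enumerating the pairs (Theorem 3).
3. We obtain an $O(N^{1.99})$ randomized algorithm for directed planar graphs with polynomially bounded positive integer lengths, accurate to $o(\log^2N/\log\log N)$ bits after the binary point (Theorem 1). No assumption is made on the degrees, the diameter or the number of shortest paths.

Section II states the main result. Section III proves the structure theorem, and Section IV treats a single cut. Section V assembles the algorithm and compares it with earlier work. Section VI concludes. Two technical lemmas are proved in the Appendix.

**Notation.** Logarithms are to base two, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. The symbol $\tilde O$ hides factors polylogarithmic in $N$. An *interval* of a cyclically ordered set is a set of consecutive elements, possibly empty or the whole set.

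## II. Betweenness Centrality and the Main Result

### A. Problem Statement

Let $\mathcal G$ be a directed graph with $N$ nodes, without loops or parallel edges, whose underlying undirected graph is planar. Opposite edges are allowed, so undirected graphs are a special case. The edge lengths are positive integers bounded by $N^{O(1)}$.

Let $\sigma(s,t)$ be the number of shortest paths from $s$ to $t$, and let $\sigma(s,t,v)$ be the number of those containing $v$. The betweenness of $v$ is
$$B_v=\sum_{s,t\ne v}\frac{\sigma(s,t,v)}{\sigma(s,t)},$$
where the sum is over ordered pairs with $t$ reachable from $s$. The betweenness $B_e$ of an edge is the sum, over all such ordered pairs of nodes, of the fraction of shortest paths that use $e$.

**Theorem 1 (Subquadratic Betweenness).** *Let $p=p(N)=o(\log^2N/\log\log N)$. There is a randomized algorithm that, given $\mathcal G$ as above, runs in time $O(N^{1.99})$ on a random access machine with $O(\log N)$-bit words. With probability at least $1-1/N$, it returns every $B_v$ and every $B_e$ within additive error $2^{-p}$.*

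**Corollary 1.** *With the same time and probability:*

*(a) If all lengths are one, every $B_v$ is obtained within a factor $1\pm2^{-p}$.*

*(b) If shortest paths are unique, every $B_v$ is obtained exactly.*

*Proof.* (a) If $B_v>0$, then $v$ is the middle node of a shortest path with two edges. Its ends are joined by at most $N$ shortest paths, so $B_v\ge1/N$. Apply Theorem 1 with $p+\log N+2$ bits, and replace outputs below $1/(2N)$ by zero. (b) The values are integers. ∎

### B. Parameters and Arithmetic

We may assume that $N$ is large and $p\ge\log N$. Throughout,
$$\eta=2^{-p}N^{-10},\qquad w=\log(1/\eta),\qquad k=\lceil N^{1/24}\rceil,\qquad \delta=k^{-1/10}.$$
In particular, $w=O(p)=O(\log^2N)$. Real numbers are stored with $\lceil\log^{10}N\rceil$-bit mantissas and $O(\log N)$-bit exponents, so an arithmetic operation costs $\tilde O(1)$. Rounding is discussed in Remark 2.

We use the following *accumulation* step of [2]. Given a root and a weight on each node $t$, it computes, for all edges $e$, the weighted sum over $t$ of the fraction of shortest paths from the root to $t$ that use $e$. It takes near-linear time, and works equally for paths into the root.

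## III. Low-Rank Structure of Planar Path Counts

**Definition 1 (Disc Network).** A disc network is a directed graph without loops or parallel edges, drawn without crossings in a closed disc. It has *terminals* $b_1,\dots,b_m$, which lie on the boundary circle in this order and have no outgoing edges. A *source* is a non-terminal node from which a terminal is reachable. A source may have incoming edges.

In this section the network is acyclic and its edges carry positive weights. The weight of a path is the product of the weights of its edges. A *random path* from a source $s$ is a path from $s$ to a terminal, chosen with probability proportional to its weight. Let $\mu_s\in\mathbb R^m$ be the distribution of its last node.

**Theorem 2 (Piecewise Low Rank).** *Let $S$ be a set of sources of a weighted acyclic disc network with $m\ge2$ terminals, and let $0<\varepsilon<1$. Then $S$ can be partitioned into $O(m^{2.71})$ groups so that, in each group, all vectors $\mu_s$ are within distance $\varepsilon$ of one subspace of dimension $O(\log m\cdot\log(m/\varepsilon))$.*

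*The groups, orthonormal bases of the subspaces, and the coordinates of the projections can be computed from the vectors $\mu_s$ alone, with $|S|\,m\log^{O(1)}(2m/\varepsilon)$ arithmetic operations.*

**Remark 1 (Role of the Partition).** The bounds depend neither on the size of the network nor on its weights. The partition cannot be omitted, since $m$ disjoint paths to the terminals give the $m$ unit vectors.

The proof depends on the following estimate, which is proved in Appendix A and does not use planarity.

**Lemma 1 (Crossing Families).** *Let $s_1,\dots,s_n$ be distinct sources. Let $P_1,\dots,P_n,Q_1,\dots,Q_n$ be independent random paths, where $P_a$ and $Q_a$ start at $s_a$. The following three conditions hold simultaneously with probability at most $2^{2n-X/2}$.*

*(a) The paths $P_a$ are pairwise node-disjoint, and so are the paths $Q_a$.*

*(b) The $2n$ paths end at different terminals.*

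*(c) $P_a$ meets $Q_b$ for at least $X$ pairs $(a,b)$.*

Planarity forces $X$ to be quadratic in $n$ when the same sources send disjoint paths in three directions.

**Lemma 2 (Three Sectors).** *Let $J_1,J_2,J_3$ be sets of terminals contained in three disjoint intervals, and let $0<\varepsilon<1$. Let $s_1,\dots,s_n$ be sources. Suppose that, for every $a$ and every $c\in\{1,2,3\}$, the restriction of $\mu_{s_a}$ to $J_c$ is at distance at least $\varepsilon$ from the span of the restrictions of $\mu_{s_1},\dots,\mu_{s_{a-1}}$. Then $n\le36\log(1/\varepsilon)+49$.*

*Proof.* Let $V_c$ be the probability that independent random paths from $s_1,\dots,s_n$ are pairwise disjoint and all end in $J_c$. Let $M_c$ be the matrix whose rows are the restrictions to $J_c$.

By the Lindström–Gessel–Viennot lemma [13], the minor of $M_c$ on a set of $n$ columns is a signed sum of the probabilities of the disjoint path families ending at those terminals. The absolute values of these minors therefore sum to at most $V_c$. Gram–Schmidt orthogonalization and the Cauchy–Binet formula give
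$$\varepsilon^n\le\sqrt{\det(M_cM_c^T)}\le V_c. \tag{1}$$

Take one disjoint family for each of $J_1,J_2,J_3$, and let $Y_a$ be the union of the three paths from $s_a$. We claim that $Y_a$ meets $Y_b$ whenever $a\ne b$. Outside the disc, add nodes $z_1,z_2,z_3$, joining $z_c$ to all of $J_c$, and add a node $z_0$ joined to $z_1,z_2,z_3$. The graph remains planar. If $Y_a$ and $Y_b$ were disjoint, contracting them would give a $K_{3,3}$ with sides $\{Y_a,Y_b,z_0\}$ and $\{z_1,z_2,z_3\}$. This proves the claim.

Paths of the same family do not meet. Hence some two of the three families have at least $n(n-1)/6$ meeting pairs. Lemma 1 and a union bound yield
$$V_1V_2V_3\le3\cdot2^{2n-n(n-1)/12}.$$
Together with (1), this gives $n(n-1)/12\le3n\log(1/\varepsilon)+2n+2$, and the bound follows. ∎

*Proof of Theorem 2.* We recurse on a set of sources and a set $J$ of remaining terminals, initially all of them. If $|J|\le2$, the current sources form a group.

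Otherwise, divide $J$ into three consecutive parts $J_1,J_2,J_3$ whose sizes differ by at most one. Scan the sources while keeping a list of pivots, initially empty. If, for some $c$, the restriction of $\mu_s$ to $J_c$ is within $\varepsilon/m$ of the span of the restricted pivots, give $s$ the label $c$. If there is no such $c$, make $s$ a pivot and give it the label 1. By Lemma 2, there are $O(\log(m/\varepsilon))$ pivots. For each $c$, recurse on the sources with label $c$ and the terminals $J\setminus J_c$.

Each step multiplies $|J|-2$ by at most $2/3$. The depth is therefore at most $1+\log_{3/2}m$, and there are $O(m^{\log_{3/2}3})=O(m^{2.71})$ groups.

For a group, take the direct sum of the pivot spans on the parts removed along its branch, together with the last coordinates, of which there are at most two. This subspace has the stated dimension. At most $m$ parts are removed, and each contributes an error of at most $\varepsilon/m$. If orthonormal bases are maintained, a source costs $O(m\log(m/\varepsilon))$ operations at each level. ∎

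## IV. Computation Across a Planar Cut

### A. The Cut Problem

The cut problem has the following data.

- A disc network $H$, not necessarily acyclic, with at most $2N$ nodes, $m\le k$ terminals, and positive integer lengths bounded by $N^{O(1)}$.
- A set $S$ of at most $N$ sources, each of which reaches every terminal. The distances $d_H(s,b_j)$ and shortest path counts $\sigma_H(s,b_j)$ are given.
- A set $T$ of at most $k^2$ *targets*. Each $t\in T$ has integers $0\le d_j(t)\le N^{O(1)}$ and $1\le\sigma_j(t)\le2^N$. They represent the length and number of the shortest continuations from $b_j$ to $t$.
- Subsets $S_i\subseteq S$ and $T_i\subseteq T$ for every terminal $i$.

Terminal $j$ is *tight* for $(s,t)$ if it minimizes $d_H(s,b_j)+d_j(t)$. The share of a tight terminal $i$ is
$$\varphi_i(s,t)=\frac{\sigma_H(s,b_i)\sigma_i(t)}{\sum_{j\text{ tight}}\sigma_H(s,b_j)\sigma_j(t)},$$
and the share of any other terminal is zero. The task is to compute the loads
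$$L_i(s)=\sum_{t\in T_i}\varphi_i(s,t)\quad(s\in S_i),\qquad L_i'(t)=\sum_{s\in S_i}\varphi_i(s,t)\quad(t\in T_i).$$

**Theorem 3 (Loads Across a Cut).** *There is a randomized algorithm for the cut problem such that, conditionally on an event of probability $1-O(N^{-3})$, all loads have additive error at most $N^2\eta$ and the expected time is $N^{1+o(1)}k^{7/4}$.*

This is less than the number $Nk^2$ of pairs that may be present.

We first merge lengths and counts into one real number. Put $\Lambda=10N$ and
$$\ell_s(j)=\log\sigma_H(s,b_j)-\Lambda d_H(s,b_j),\qquad y_t(j)=\log\sigma_j(t)-\Lambda d_j(t).$$
A shortest path is determined by its node set, so $\sigma_H\le2^{2N}$. Define
$$\hat\varphi_i(s,t)=\frac{2^{\ell_s(i)+y_t(i)}}{\sum_j2^{\ell_s(j)+y_t(j)}}. \tag{2}$$
A term that is not tight is at most $2^{3N-\Lambda}$ times any tight term. Hence $|\hat\varphi_i-\varphi_i|\le\eta$, and it suffices to work with (2).

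### B. Patterns of Sources

Write $x_s^i(j)=\ell_s(j)-\ell_s(i)$. Suppose that, for every terminal $j$, the real line is divided into *cells* by finitely many *cut points*. The *pattern* of $s$ relative to $i$ is the list of the cells containing the numbers $x_s^i(j)$.

**Lemma 3 (Few Patterns).**

*(a) For $s,s'\in S$ and $\lambda\in\mathbb R$, the set $\{j:\ell_s(j)-\ell_{s'}(j)>\lambda\}$ is an interval.*

*(b) If there are $M\ge1$ cut points in total, the sources have $O(M^2)$ patterns relative to $i$.*

*Proof.* (a) Otherwise there are $j_1,j_2,j_3,j_4$ in cyclic order such that $\ell_s-\ell_{s'}$ exceeds $\lambda$ at $j_1,j_3$ but not at $j_2,j_4$.

For small $\xi>0$, let $\Gamma(s,v)$ be the sum of $\xi^{\text{length}}$ over all walks from $s$ to $v$. Then
$$\Gamma(s,b_j)=\sigma_H(s,b_j)\,\xi^{d_H(s,b_j)}(1+O(\xi)).$$
Since $\Lambda>4N$, the values of $\ell_s-\ell_{s'}$ are ordered first by the difference of distances and then by the ratio of counts. The same strict inequalities therefore hold for $\Gamma(s,b_j)/\Gamma(s',b_j)$ when $\xi$ is small. So there is $\kappa>0$ such that $F=\Gamma(s,\cdot)-\kappa\Gamma(s',\cdot)$ is positive at $b_{j_1},b_{j_3}$ and negative at $b_{j_2},b_{j_4}$.

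For $v\ne s$,
$$F(v)\le\sum_{u\to v}\xi^{\text{length}(u,v)}F(u).$$
If $\xi<1/(2N)$ and $F(v)>0$, some in-neighbor of $v$ has a strictly larger value. Repeating this step must lead to $s$, so the set $\{F>0\}$ is connected in the underlying graph. In the same way, $\{F<0\}$ is connected. Two disjoint connected sets in a disc cannot contain alternating boundary points, which is a contradiction.

(b) Associate with $s$ the set of pairs $(j,\theta)$ such that $\theta$ is a cut point for $j$ and $x_s^i(j)>\theta$. Suppose that three pairs are shattered, meaning that all eight subsets of them occur. Their terminals are distinct and different from $i$, say $i,j_1,j_2,j_3$ in cyclic order.

Let $s$ select the first and third pairs, and let $s'$ select only the second. Then $\ell_s-\ell_{s'}$ exceeds its value at $i$ at $j_1$ and $j_3$, but not at $j_2$. This contradicts (a). The Sauer–Shelah lemma [14] states that a family on $M$ elements with no shattered triple has $O(M^2)$ members. ∎

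All cut points will be taken from a grid $\zeta+\delta\mathbb Z$, where $\zeta$ is uniform in $[0,\delta)$. With probability $1-O(N^{-3})$,
$$\text{every }x_s^i(j)\text{ is farther than }\tau:=N^{-5}\text{ from the grid.} \tag{3}$$

In (2), the ratio of term $j$ to term $i$ is $2^{x_s^i(j)-\theta}$, where $\theta=y_t(i)-y_t(j)$. Accordingly, let
$$\Theta_{ij}=\{y_t(i)-y_t(j):t\in T\}.$$
We use two kinds of patterns.

- The **$i$-pattern** is taken relative to $i$. The cut points for $j$ are the grid points within $w+1$ of $\Theta_{ij}$. There are $\tilde O(k^3/\delta)$ cut points in total, hence $\tilde O(k^{6.2})$ patterns.
- The **refined $u$-pattern** is taken relative to $u$. The cut points for $j$ are the grid points within $2w+3$ of $\bigcup_i(\Theta_{ij}-\Theta_{iu})$, where the minus sign denotes the set of all differences. There are $\tilde O(k^6/\delta)$ cut points, hence $\tilde O(k^{12.2})$ patterns.

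Terminal $j$ is *active* in an $i$-pattern if its cell contains a point within $w$ of $\Theta_{ij}$. Terminal $i$ is always active. The definitions give three facts.

**(F1)** The cell of an active terminal has length $\delta$.

**(F2)** Fix an inactive $j$ and a target $t$. The ratio of term $j$ to term $i$ in (2) is either below $\eta$ for all sources with this $i$-pattern, or above $1/\eta$ for all of them.

**(F3)** If $u$ and $j$ are active in the $i$-pattern of $s$, then the cell of $j$ in the refined $u$-pattern of $s$ has length $\delta$. Indeed, $x_s^u(j)=x_s^i(j)-x_s^i(u)$ is within $2w+2\delta$ of $\Theta_{ij}-\Theta_{iu}$.

Reading the $i$-patterns for all $s$ and $i$ would take time $Nk^2$, which is too much. The next lemma avoids this. Its proof is in Appendix B.

**Lemma 4 (Fast Sorting by Pattern).** *Assume (3). After $\tilde O(Nk)$ preprocessing, and conditionally on an event of probability $1-O(N^{-3})$, the sources can be partitioned by their $i$-patterns in expected time $\tilde O(Nk^{3/4})$ for each $i$.*

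### C. Low-Dimensional Coordinates

A *chart* consists of a set $C$ of sources, a set $K$ of terminals and a terminal $u\in K$, such that for each $j\in K$ the number $x_s^u(j)$ varies by at most $\delta$ over $s\in C$. Fix $s_0\in C$ and put
$$v_s(j)=2^{x_s^u(j)-x_{s_0}^u(j)}\in[1-\delta,1+\delta],\qquad j\in K.$$

**Lemma 5 (Coordinates on a Chart).** *In time $\tilde O(|C||K|)$, one can partition $C$ into $O(k^{2.71})$ groups and find, for each group, a matrix $U$ with at most $\rho=O(\log^3N)$ orthonormal columns and vectors $\alpha_s$ such that*
$$\|v_s-\mathbf 1-U\alpha_s\|\le2k\eta$$
*for every $s$ in the group.*

*Proof.* The case $|K|=1$ is trivial. Since $\Lambda>4N+\delta$, the integer $\pi_j=d_H(s,b_j)-d_H(s,b_u)$ is the same for all $s\in C$. Put
$$\psi(z)=\min_{j\in K}\big(d_H(z,b_j)-\pi_j\big).$$
Keep the nodes with finite $\psi$, and the edges along which $\psi$ decreases by exactly their length. This is an acyclic disc network with terminals $K$.

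We have $\psi(b_j)=-\pi_j$, and $\psi(s)=d_H(s,b_u)$ for $s\in C$. Along any edge of $H$, $\psi$ decreases by at most the length. The remaining paths from $s\in C$ to $b_j$ are therefore exactly the shortest paths in $H$.

Give the edges entering $b_j$ the weight $1/\sigma_H(s_0,b_j)$, and all other edges the weight one. Then $\mu_s$ is proportional to $v_s$, whose entries sum to at most $2k$. Apply Theorem 2 with $\varepsilon=\eta$, and adjoin $\mathbf 1$ to each subspace. Theorem 2 needs only the vectors, so the acyclic network is never constructed. ∎

### D. Computation of the Loads

**Algorithm 1: Loads across a planar cut**

1. For every $i$, partition the sources by $i$-pattern, using Lemma 4.
2. Sample $O(\sqrt k\log N)$ terminals, called *anchors*. For every anchor $u$, compute the refined $u$-patterns directly. Each of them defines a chart, consisting of its sources and the terminals whose cells have length $\delta$.
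3. Consider an $i$-pattern with active set $J$. If $|J|\le\sqrt k$, its sources and $J$ form their own chart. Otherwise, choose an anchor $u\in J$, and let each of its sources use the chart of its refined $u$-pattern.
4. Apply Lemma 5 once to each chart.
5. For each $i$, split $S_i$ into *blocks*. Two sources share a block if they have the same $i$-pattern and belong to the same group of the same chart.
6. For each block, compute its contribution to $L_i$ and $L_i'$ from formula (4) below.

*Proof of Theorem 3.* There are at most $Nk$ active sets. With probability $1-O(N^{-3})$, each of those with more than $\sqrt k$ elements contains an anchor.

*Accuracy.* Fix a block for terminal $i$, with active set $J$. By (F1) and (F3), $J$ is contained in the terminal set $K$ of its chart. Let $t\in T_i$. If some inactive terminal has ratio above $1/\eta$ in (F2), then $\hat\varphi_i(s,t)\le\eta$ throughout the block, and we omit $t$.

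Otherwise, deleting the inactive terms changes (2) by at most $k\eta$. Let $c_t\in\mathbb R^K$ be the probability vector proportional to $2^{\ell_{s_0}(j)+y_t(j)}$ on $J$ and zero elsewhere. The remaining fraction equals
$$\frac{v_s(i)c_t(i)}{\langle v_s,c_t\rangle}=\frac{v_s(i)c_t(i)}{1+\langle v_s-\mathbf 1,c_t\rangle}.$$
We have $|\langle v_s-\mathbf 1,c_t\rangle|\le\delta$. Put $\beta_t=U^Tc_t$. By Lemma 5, this inner product differs from $\langle\alpha_s,\beta_t\rangle$ by at most $2k\eta$. With $q=\lceil w/\log(1/(2\delta))\rceil$, the geometric series gives
$$\varphi_i(s,t)=v_s(i)\,c_t(i)\sum_{a=0}^{q-1}\big(-\langle\alpha_s,\beta_t\rangle\big)^a+O(k\eta). \tag{4}$$
A load is a sum of at most $N$ shares, so its error is at most $N^2\eta$.

*Time.* Expanding the powers writes the main term of (4) as a sum of at most $(\rho+1)^q$ products of a function of $s$ and a function of $t$. Since $q=O(p/\log N)$,
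$$(\rho+1)^q=2^{O(p\log\log N/\log N)}=N^{o(1)}. \tag{5}$$
Both loads are obtained by summing the two factors of each product separately. Including the computation of $c_t$ and $\beta_t$, a block with $n$ sources costs $(n+k^3)N^{o(1)}$.

The block sizes sum to at most $Nk$. The number of blocks is
$$\tilde O(k\cdot k^{6.2}\cdot k^{12.2}\cdot k^{2.71})=\tilde O(k^{22.11}).$$
Since $k^{24}=O(N)$, Steps 5 and 6 cost $N^{1+o(1)}k^{1.11}$.

A source belongs to at most $k$ charts with at most $\sqrt k$ terminals, and to $\tilde O(\sqrt k)$ anchor charts. Steps 2–4 therefore cost $\tilde O(Nk^{3/2})$. Step 1 costs $\tilde O(Nk^{7/4})$ in expectation. ∎

**Remark 2 (Rounding).** Path counts are computed by adding positive numbers, so $\ell_s$ and $y_t$ have absolute error $2^{-\Omega(\log^{10}N)}$. By (3), all cells are identified correctly. Rounding in the choice of cut points and active terminals amounts to changing $w$ by $o(1)$, which the definitions allow.

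The pivot tests involve $O(\log^2N)$ vectors, with residuals at least $\eta/k$. Orthogonalization thus amplifies errors by at most $2^{O(\log^4N)}$, and the exact vectors satisfy Lemma 2 with half the threshold. The sums in (4) and the accumulations amplify errors by less than this. Appendix B allows for rounding explicitly. All rounding errors in the output are therefore far below $\eta$.

## V. Betweenness Computation in Planar Networks

### A. Reduction to the Cut Problem

We use the $r$-division with few holes of Klein, Mozes and Sommer [15]. Given a triangulated plane graph with $N$ nodes and a sufficiently large $r\le N$, it computes in linear time $O(N/r)$ connected subgraphs, called *regions*, that cover all edges. Each region has at most $r$ nodes and $O(1)$ *holes*, which are its faces that are not faces of the graph. The boundary walks of its holes have total length $O(\sqrt r)$.

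Embed and triangulate the underlying graph of $\mathcal G$. Add both directions of every edge of the triangulation where they are missing. Give the added edges a length $W$ equal to one plus the sum of the original lengths. The resulting graph $\mathcal G^+$ is strongly connected, and a simple path belongs to $\mathcal G$ exactly when its length is below $W$.

Choose $r=\Theta(k^2)$ so that $r\le k^2$ and the boundary walks of each region have total length at most $k$. Assign every node to one region containing it, and let $T_R$ be the set assigned to region $R$.

For a hole of $R$, let $S$ be the set of nodes strictly inside it. Let $z_1,\dots,z_m$ be the nodes along its boundary walk, with repetitions. We build a disc network $H$ as follows.

1. Cut along the walk, so that each occurrence $z_j$ becomes a separate node $z_j'$.
2. Keep the edges of $\mathcal G^+$ that start in $S$.
3. Add the directed cycle $z_1'\to\dots\to z_m'\to z_1'$, with edges of length $2NW$.
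4. Outside this cycle, attach a terminal $b_j$ to each $z_j'$ by an edge of length one.

Every node of $S$ now reaches every terminal. Take $T=T_R$, and let $d_j(t)$ and $\sigma_j(t)$ be the distance and shortest path count from $z_j$ to $t$ in $\mathcal G^+$. Finally, put
$$S_j=\{s:d_H(s,b_j)-1<W\},\qquad T_j=\{t:d_j(t)<W\}.$$

**Algorithm 2: Betweenness in a planar network**

1. Construct $\mathcal G^+$ and its regions.
2. For each hole, compute the data of its cut problem by $O(k)$ shortest path searches, and run Algorithm 1.
3. For each terminal $j$, accumulate the weights $L_j(s)$ along shortest paths into $b_j$ in $H$. Accumulate the weights $L_j'(t)$ along shortest paths from $z_j$ in $\mathcal G^+$.
4. For each region $R$, treat the pairs with $s\in R$ and $t\in T_R$ directly.
5. Add the contributions to each original edge, and derive the node values.

*Proof of Theorem 1.* Let $s$ lie inside a hole of $R$, and let $t\in T_R$. A shortest path from $s$ to $t$ in $\mathcal G^+$ first enters $R$ at a unique occurrence $z_j$. It consists of a shortest path to $z_j'$ in $H$ and a shortest path from $z_j$ to $t$, and $j$ is tight.

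Conversely, the added cycle is too long to be used for a tight terminal. Every such concatenation for a tight $j$ is thus a shortest path of $\mathcal G^+$. Hence $\varphi_j(s,t)$ is the fraction of shortest paths entering at $j$. Given $j$, the two parts of a uniformly random shortest path are uniform.

The path belongs to $\mathcal G$ exactly when $s\in S_j$ and $t\in T_j$. This keeps all shortest paths of the pairs reachable in $\mathcal G$, and no others. Step 3 therefore gives the contribution of these pairs to every $B_e$.

For Step 4, let $\partial R$ be the set of nodes on the boundary walks. A shortest path from $s\in R$ to $t\in T_R$ either avoids $\partial R$ and stays in $R$, or splits at its first node in $\partial R$. Search from each $s$ in $R$ with the edges leaving $\partial R$ deleted. Together with the searches from $\partial R$ in $\mathcal G^+$, this gives the shares of the at most $k+1$ alternatives in time $\tilde O(k)$ per pair. Omit the pairs at distance at least $W$. Accumulate once in $R$ for each $s$, and once in $\mathcal G^+$ for each node of $\partial R$. The cost per region is $\tilde O(k^5+Nk)$.

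Let $n_v$ be the number of nodes other than $v$ that reach $v$ in $\mathcal G$. A path containing $v$ other than as its first node uses exactly one edge into $v$, so
$$B_v=\sum_{e\text{ into }v}B_e-n_v.$$
The number $n_v$ is the sum of the loads $L_j'(v)$ over all holes of the region of $v$, plus a count obtained in Step 4. Each edge value combines $O(N^2)$ loads with coefficients in $[0,1]$. Every output thus has error $O(N^5\eta)\le2^{-p}$.

There are $O(N/k^2)$ holes. By Theorem 3, conditionally on an event of probability $1-O(N^{-2})$, the output is correct and the expected time is
$$\frac N{k^2}\cdot N^{1+o(1)}k^{7/4}=N^{2-1/96+o(1)}.$$
Stop a run when it exceeds ten times this bound. Perform $O(\log N)$ independent runs and take the median of each output. The failure probability is then at most $1/N$. Since $1/96>0.01$, the time is $O(N^{1.99})$. ∎

**Remark 3 (Dependence on the Precision).** The essential use of the restriction on $p$ is in (5). Without Theorem 2, $\rho$ would be replaced by $k$, and the saving would be lost. With it, raising the accuracy from $N^{-1}$ to $N^{-C}$ multiplies the number of terms only by $\log^{O(C)}N$.

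### B. Relations to the State of the Art

The division into regions, with searches from their boundaries, follows the planar diameter algorithms of Cabello [9] and Gawrychowski et al. [10]. Those algorithms assign each target to one boundary node through a Voronoi diagram. Here a pair may be shared among all boundary nodes, in proportions that depend on both of its ends.

Lemma 3(b) adapts to path counts the VC-dimension argument that Li and Parter [11] gave for distances. Le and Wulff-Nilsen [12] extended their argument to distances in minor-free graphs. Such a bound groups the sources only up to the resolution $\delta$, at a cost polynomial in $1/\delta$. It cannot by itself reach the accuracy of Theorem 1.

Summing a kernel through a separable expansion, as in (4), is the principle of the fast multipole method [16]. Bebendorf and Hackbusch [17] obtained low-rank approximations of Green's functions from geometric separation and uniform ellipticity. Theorem 2 assumes neither, and uses planarity and acyclicity instead.

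Superposing two path families and recoloring them is a standard device in total positivity; see, for example, [18]. The quadratic exponent in Lemmas 1 and 2, and its use to bound numerical rank, appear to be new. Appendix B uses random sampling in the manner of Clarkson and Shor [19] and random sign sketches as in [20].

## VI. Conclusion

We have shown that all betweenness centralities of a directed planar graph with polynomially bounded positive integer lengths can be computed beyond floating-point accuracy in randomized time $O(N^{1.99})$. The rank-one factorization available on trees is replaced by a piecewise factorization of polylogarithmic rank.

The algorithm is sequential, and its gain is asymptotic; we have not implemented it. For general lengths its error is additive, and it does not return the exact rational values. Natural next steps are a smaller exponent, a message-passing version in the spirit of [4], and an analogue of Theorem 2 for graphs that exclude a fixed minor.

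## Appendix

### A. Proof of Lemma 1

Give each of the $2n$ paths a private initial edge, from a new node to its source. Classify the $2n$-tuples of paths by the multiset of edges they use. Tuples in one class have equal probabilities. It suffices to show that, in each class, a fraction of at most $2^{2n-X/2}$ satisfies (a)–(c).

Fix a class containing such a tuple. Every node is used at most twice. A *junction* is a maximal path of doubly used nodes joined by doubly used edges, possibly a single node. The remaining edges form *segments*, which run from a private start or a junction to a junction or a terminal. Junctions and segments depend only on the class. By the private starts and (b), exactly two segments enter each junction and two leave it.

Let $f$ be the number of junctions. At each junction, the entering and leaving segments can be matched in two ways. Since the network is acyclic, each choice of matchings produces $2n$ paths using all the edges, and different choices produce different tuples. The class therefore contains at least $2^f$ tuples.

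In a tuple satisfying (a), color a segment red if it belongs to some $P_a$, and blue otherwise. The coloring determines the tuple. The two segments entering a junction have different colors, and so do the two leaving it.

Form an auxiliary multigraph on the segments, with a link for each of these $2f$ constraints. Each segment has at most one link at its head and one at its tail. The components are thus paths and even cycles, and each has at most two proper colorings. The segments have $4n$ ends that are not at junctions, so there are $2n$ path components.

Let $g$ be the number of cycles of length two. Every other cycle has at least four links, so there are at most $(2f-2g)/4$ of them. The fraction of tuples satisfying (a) is therefore at most
$$2^{2n+g+(f-g)/2-f}=2^{2n-(f-g)/2}.$$

It remains to show that $f-g\ge X$. A cycle of length two consists of two segments that leave one junction and enter the same next junction. By acyclicity, these $g$ connections arrange the junctions into $f-g$ chains. In the tuple fixed above, all junctions of a chain belong to the same pair $(P_a,Q_b)$. Every meeting pair has a junction, so there are at least $X$ chains. ∎

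### B. Proof of Lemma 4

Computed values have errors far below $\tau/k^2$. Each sampling claim below fails with probability at most $N^{-10}$ when the constant in its sample size is large enough, which suffices for a union bound.

*1) Preprocessing.* Mark $O(\sqrt k)$ terminals, dividing the circle into *stretches* of length $O(\sqrt k)$. A stretch includes the marks at both its ends. For a stretch with first mark $j_0$, draw $O(\log N)$ random sign vectors $\epsilon$. For each of them and each source $s$, store the sum of $\epsilon_j(\ell_s(j)-\ell_s(j_0))$ over the stretch. This takes time $\tilde O(Nk)$.

*2) Locating a maximum.* Given $s,s'$ and $i$, put $g(j)=x_s^i(j)-x_{s'}^i(j)$. We find $j^*$ with $g(j^*)\ge\max g-\tau/4$ in time $\tilde O(\sqrt k)$.

Subtracting the stored sums gives random signed sums of the numbers $g(j)-g(j_0)$. With probability at least $1/2$, such a sum is at least as large in absolute value as its largest term, as one sees by conditioning on the other signs. We may assume that this holds for one of the sign vectors, for every stretch and every pair of sources.

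Call a stretch *flat* if all its computed sums have absolute value at most $\tau/10$. On a flat stretch, $g$ varies by at most $\tau/5$, up to rounding. On any other stretch, it varies by at least $\tau/(11k)$.

Let $\gamma$ be the largest value of $g$ at a mark. Scan each non-flat stretch having a mark whose computed value is within $\tau/k^2$ of the largest computed value at a mark. Each scanned stretch has values on both sides of one of the levels $\gamma\pm\tau/(30k)$. By Lemma 3(a), there are at most four such stretches.

The set $\{g\ge\gamma\}$ is an interval containing a mark. Hence a maximizer of $g$ lies in a stretch with a mark of value $\gamma$. That stretch is either flat or scanned. We can therefore take for $j^*$ the best marked or scanned terminal.

*3) Comparing two sources.* In the same time, we find an interval $E(s,s')$ with
$$\{j:g(j)>\tau\}\subseteq E(s,s')\subseteq\{j:g(j)>0\}. \tag{6}$$
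If the computed $g(j^*)$ is at most $\tau/2$, take the empty set.

Otherwise, recall that $g(i)=0$. On each of the two arcs from $i$ to $j^*$, binary search finds adjacent terminals such that the computed value is at most $\tau/4$ at the one nearer to $i$, and above $\tau/4$ at the other. Let $E(s,s')$ be the interval containing $j^*$ that these two crossings delimit.

The interval $\{g>0\}$ contains both ends of $E(s,s')$ and omits $i$, so it contains $E(s,s')$. The interval $\{g>\tau/3\}$ contains $j^*$ and omits the outer neighbors of $E(s,s')$, so it is contained in $E(s,s')$. This proves (6).

*4) Splitting into nearly uniform classes.* Fix $i$, put $h=\lceil k^{1/4}\rceil$, and start with the single class $S$. For a class, sample $O(h^2\log N)$ members and read their $i$-patterns in full. If some terminal has no cell containing more than a fraction $1-1/h^2$ of the sample, split the class by the cell of that terminal and recurse. Otherwise, the class is final.

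By the Chernoff bound, each part of a split contains at most a fraction $1-1/(2h^2)$ of the class. In a final class, each terminal has a *usual cell*, identified by the sample, that contains at least a fraction $1-2/h^2$ of the class.

The recursion has depth $O(h^2\log N)$, and a split reads one coordinate of each member. Classes are unions of patterns, so there are $\tilde O(k^{6.2})$ of them. The total cost is $\tilde O(Nh^2+k^{7.2}h^2)=\tilde O(N\sqrt k)$.

*5) Finding the exceptions.* In each final class, draw $h$ independent uniform members $s_1,\dots,s_h$. Let $D$ be the set of terminals at which one of them is outside the usual cell. Then $\mathbb E|D|\le2k/h$. For each member $s$, compute
$$E^+(s)=\bigcap_aE(s,s_a),\qquad E^-(s)=\bigcap_aE(s_a,s).$$
These are intersections of intervals omitting $i$, and they take time $\tilde O(h\sqrt k)$ to compute.

By (6), $j\in E^+(s)$ implies that $x_s^i(j)$ strictly exceeds all $h$ sampled values. For a uniformly random member $s$, this has probability at most $1/(h+1)$ by symmetry. The same argument applies to $E^-(s)$. Their average expected size is thus $O(k/h)$.

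If $j\notin D\cup E^+(s)\cup E^-(s)$, then (6) places $x_s^i(j)$ within $\tau$ of the range of the sampled values. These values all lie in the usual cell, so by (3) $x_s^i(j)$ does too. Reading the other coordinates therefore reveals every unusual cell of $s$.

Within the class, the list of unusual cells determines the $i$-pattern, and sorting the lists completes the partition. The expected time is $\tilde O\big(N(h\sqrt k+k/h)\big)=\til O(Nk^{3/4})$. ∎
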